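\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\hat\varepsilon}
\newcommand{\st}{\quad\textrm{s.t.}\quad}
\newcommand*{\norm}[1]{\Vert#1\Vert}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{defn}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[prop]{Example}

\begin{document}
\title{Stationary Points Force Linearly Many Auxiliary Variables in
Bounded-Degree Reformulations of $\ell_0$-Sparse Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kanzow and Wei{\ss} rewrite an $\ell_0$-sparse optimization problem in $n$
variables as a smooth program with $n$ auxiliary variables and the same global
minima, local minima and stationary points. We ask how many auxiliary variables
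are needed when the variables are nonnegative and the reformulation, like
theirs, is independent of the objective function and the feasible set. For
global and local minima alone, eight suffice, with exponentially many quadratic
constraints. If the stationary points are to be preserved too, every
reformulation by polynomials of degree at most $d\ge2$ needs
$\Omega(n/(d\log^2d))$ auxiliary variables, regardless of the number of
constraints and without any convexity assumption. This is sharp up to a factor
$O(\log^2d)$. For semialgebraic reformulations which are affine in the original
variables, the minimal number is exactly $n$.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

This paper is concerned with the sparse optimization problem
\begin{equation}\tag{SPO}\label{SPO}
   \min_x\ f(x)+\rho\norm{x}_0\st x\in X,
\end{equation}
with a smooth function $f$, a closed set $X\subseteq\RR^n_+$ and a weight
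$\rho>0$. The term $\norm{x}_0$ counts the nonzero entries of $x$. A smooth
reformulation removes this discontinuous term at the price of auxiliary
variables $y\in\RR^m$ and reads
\begin{equation}\tag{REF}\label{REF}
   \min_{x,y}\ f(x)+\rho\,p(x,y)\st x\in X,\ c(x,y)\le0.
\end{equation}
Here $p$ and $c=(c_1,\dots,c_N)$ are continuously differentiable and depend
neither on $f$ nor on $X$. An equation counts as two inequalities.

Building on \cite{Feng,KSW}, Kanzow and Wei{\ss} \cite{KW} study a class of
reformulations with $m=n$, a separable convex function $p(y)$ and the constraint
$x\circ y=0$. A typical choice is $p(y)=\sum_i(y_i-1)^2$. They show that
\eqref{SPO} and \eqref{REF} then have the same local minima, global minima and
stationary points \cite[Thms.\ 3.3, 3.4, 4.3]{KW}. The exact penalty methods in
\cite{KW,KW2} rest on these three equivalences. Our question is whether they can
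be obtained without doubling the dimension.

Earlier work near this question is of three kinds: (a) studies of the effect of
auxiliary variables, (b) lower bounds for extended formulations, and (c) lower
bounds in algebraic complexity.

The first group asks when additional variables or a smooth parametrization
create new local minima or stationary points, see \cite{BM,LKB} and, for
cardinality constraints, \cite{BKS,LS}. These papers analyze a given
reformulation and do not minimize its dimension.

The second group depends on convexity. It bounds the size of lifts of convex
sets \cite{FGPST}, or the number of integer variables in mixed-integer convex
\cite{LVZ} and linear \cite{CWZ} formulations. It does not cover nonconvex
constraints such as $x\circ y=0$.

The third group, in particular the method of Ben-Or \cite{BenOr}, counts
connected components and does apply to nonconvex systems. However, it charges
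for inequalities as well as for variables, and so does not bound $m$ when $N$ is
large. We know of no earlier lower bound on $m$ which is uniform in $N$.

We prove the following results.
\begin{itemize}
\item There is a quadratic reformulation, affine in $x$, with $m=8$ and
   $N=O(n4^n)$ which preserves all global and local minima
   (Theorem~\ref{Thm:Eight}).
\item If all three equivalences hold and $p,c$ are semialgebraic and affine in
   $x$, then $m\ge n$ (Theorem~\ref{Thm:Affine}). In this class, not a single
   variable of \cite{KW} can be saved.
\item If all three equivalences hold and $p,c$ are arbitrary polynomials of
   degree at most $d\ge2$, then $m=\Omega(n/(d\log^2d))$, uniformly in $N$
   (Theorem~\ref{Thm:Main}). The value $m=\lceil n/(d-1)\rceil$ is attainable
   (Example~\ref{Ex:Ref}).
\end{itemize}
It is therefore the stationary points, and not the local minima, which make a
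linear number of auxiliary variables necessary.

The third statement is our main result. For its proof, we surround the optimal
$y$ at a positive vector $x$ by a small cube. Each point of the cube is then
moved until some component of $x$ vanishes. Locally, only $O(m)$ inequalities
have to be kept during this motion, and so few inequalities cannot block most
sets of components. A degree argument then yields a spurious stationary point.
The plan of letting the moved components depend on the point was suggested by
the topological central point theorem \cite{Karasev}.

Section~\ref{Sec:Background} collects the tools from real algebraic geometry.
Section~\ref{Sec:Ref} makes the three equivalences precise and contains the
constructions. The affine case is settled in Section~\ref{Sec:Affine}.
Sections~\ref{Sec:Faces} and \ref{Sec:Selection} prepare the general lower
bound, which is proved in Section~\ref{Sec:Main}. Open questions are listed in
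Section~\ref{Sec:Final}.

As for notation, $[n]:=\{1,\dots,n\}$, $e$ is the all-one vector, $x\circ y$ is
the componentwise product, and $\RR^n_{++}$ is the interior of the nonnegative
orthant $\RR^n_+$.

\section{Mathematical Background}\label{Sec:Background}

We refer to \cite{BPR,BCR} for the standard facts on semialgebraic sets:
dimension, generic smoothness, triangulation, quantifier elimination, and the
transfer principle. The latter says that a first-order statement with
coefficients in a real closed field holds there if and only if it holds in a
given real closed extension. We also need the Milnor--Thom bound, see
\cite[Ch.~7]{BPR}.

\begin{thm}\label{Thm:Milnor}
Over a real closed field, the common zero set of polynomials of degree at most
$D$ in $r$ variables has at most $D(2D-1)^{r-1}\le(2D)^r$ semialgebraically
connected components.
\end{thm}

Parameters of very different sizes are conveniently handled as follows. Order
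$\mathbb{Q}^\nu$ lexicographically, beginning with the last component. Let $\FF$
be the field of Hahn series
$\sum_{\alpha\in\mathbb{Q}^\nu}a_\alpha\he^\alpha$ in
$\he=(\he_1,\dots,\he_\nu)$, with real coefficients and well-ordered support.
The sign of a series is that of the term with least exponent. The field $\FF$ is
real closed \cite{Alling}, and so is the subfield $\FF_l$ of series in
$\he_1,\dots,\he_l$. Moreover, $\he_{l+1}$ is positive and smaller than every
positive element of $\FF_l$.

An element of $\FF$ is \emph{finite} if its absolute value is below some real
number, and \emph{infinitesimal} if it is below all positive real numbers. This
means that all its exponents are nonnegative or positive, respectively. The maps
\[
   \mathcal{D}_l\Big(\sum a_\alpha\he^\alpha\Big):=\sum\alpha_la_\alpha\he^\alpha
\]
are $\RR$-linear derivations of $\FF$. They delete the constant term, and
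therefore map finite elements to infinitesimal ones.

\begin{lem}\label{Lem:Transfer}
Consider a property of $\eps\in\FF^\nu$ given by a first-order formula with real
coefficients.
\begin{itemize}
\item[(a)] If the entries of $a\in\FF^\nu$ are positive, finite and not
   infinitesimal, the property holds for $a\circ\he$ if and only if it holds for
   $\he$.
\item[(b)] If it holds for $\he$, it holds over $\RR$ for some real
   $\eps\in(0,1)^\nu$.
\end{itemize}
\end{lem}

\begin{proof}
By quantifier elimination, the property depends only on the signs of finitely
many real polynomials. At $\he$ and at $a\circ\he$, each of these signs is
decided by the same monomial. This gives (a). Part (b) is the transfer
principle.
\end{proof}

\section{Reformulations with Few Auxiliary Variables}\label{Sec:Ref}

For fixed $x\in\RR^n_+$, we call
\begin{equation}\tag{P($x$)}\label{Px}
   \min_y\ p(x,y)\st c(x,y)\le0
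\end{equation}
the \emph{inner problem}. Consider the following conditions, required for all
$x\in\RR^n_+$:
\begin{itemize}
\item[(R.1)] \eqref{Px} has a unique global minimum $y(x)$, and
   $p(x,y(x))=\norm{x}_0$;
\item[(R.2)] \eqref{Px} has no other local minimum, and $y(\cdot)$ is continuous
   on each set of vectors with a common support;
\item[(R.3)] $y(x)$ is a KKT point of \eqref{Px}, and it is the only one.
\end{itemize}
Our first result shows that these conditions are forced by the three
equivalences. For $X=\{x\ge0\mid g(x)\le0,\ h(x)=0\}$, a feasible point is
\emph{S-stationary} in the sense of \cite[Def.\ 4.2]{KW} if it is a KKT point
for minimizing $f$ on $X$ with its zero components fixed.

\begin{prop}\label{Prop:Equiv}
\begin{itemize}
\item[(a)] If (R.1) and (R.2) hold, then, for all $f$ and $X$, the projection
   $(x,y)\mapsto x$ is a bijection between the global minima of \eqref{REF} and
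   \eqref{SPO}, and also between their local minima.
\item[(b)] Conversely, the conclusion of (a) implies (R.1) and (R.2) after
   adding a constant to $p$.
\item[(c)] If, in addition, $x\mapsto(x,y(x))$ always maps the S-stationary
   points of \eqref{SPO} onto the KKT points of \eqref{REF}, then (R.3) holds.
\end{itemize}
\end{prop}

\begin{proof}
(a) Feasible points satisfy $p(x,y)\ge\norm{x}_0$, with equality exactly for
$y=y(x)$. This settles the global minima and shows that local minima of
\eqref{SPO} lift to local minima of \eqref{REF}. Now let $(x^*,y^*)$ be a local
minimum of \eqref{REF}, so that $y^*=y(x^*)$. A point $x\in X$ near $x^*$ with
larger support has a larger objective value, by continuity of $f$. If it has the
same support, then $(x,y(x))$ is near $(x^*,y^*)$, so its value is not smaller.

(b) The choice $X=\{x\}$ shows that \eqref{Px} has exactly one local minimum
$y(x)$, which is global. Next take $X=\{0,x\}$ and a linear $f$ with
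$f(x)=-\rho\norm{x}_0$. Both points are optimal, hence
$p(x,y(x))-\norm{x}_0=p(0,y(0))$, and we may take this constant to be zero.

Suppose that $x^k\to x$, all with the same support, and
$\norm{y(x^k)-y(x)}>r>0$. By compactness, there are $\delta_k>0$ such that
$p(x^k,y)\ge\norm{x}_0+\delta_k$ whenever $c(x^k,y)\le0$ and
$\norm{y-y(x)}\le r$. A sum of bump functions with rapidly decreasing heights
gives a smooth $f$ with $f(x)=0$ and $-\rho\delta_k<f(x^k)<0$. For
$X=\{x,x^1,x^2,\dots\}$, the point $(x,y(x))$ is then a local minimum of
\eqref{REF}, whereas $x$ is not one of \eqref{SPO}. This is a contradiction.

(c) Describe $X=\{\bar x\}$ by the equation $x-\bar x=0$. Its multiplier absorbs
all derivatives with respect to $x$. Hence $\bar x$ is S-stationary, and the KKT
points of \eqref{REF} are those of the inner problem at $\bar x$.
\end{proof}

Reformulations for disjoint blocks of variables can be combined by adding their
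objective functions. This preserves each of (R.1)--(R.3).

\begin{example}\label{Ex:Ref}
\begin{itemize}
\item[(a)] The differentiable reformulations in \cite{KW}, suitably normalized,
   satisfy (R.1)--(R.3) with $m=n$. Their inner problems are convex and linearly
   constrained, with a unique solution depending only on the support of $x$.
\item[(b)] For a block $x\in\RR^b_+$, let $\sigma_0=1,\sigma_1,\dots,\sigma_b$
   be the elementary symmetric polynomials. Take a single variable $y$, the
   objective $p=y$, and the constraints
   \[
      (k-y)\,\sigma_k(x)\le0\qquad(k=0,\dots,b).
   \]
   Since $\sigma_k(x)$ is positive for $k\le\norm{x}_0$ and zero otherwise, the
   inner problem is a linear program with feasible set $[\norm{x}_0,\infty)$.
   Hence (R.1)--(R.3) hold. Blocks of size at most $d-1$ give a reformulation of
   degree at most $d$ with $m=\lceil n/(d-1)\rceil$.
\end{itemize}
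\end{example}

Part (b) shows that a lower bound has to involve the degree. Without (R.3), even
degree two allows a constant number of variables. The construction uses the
classical neighborliness of the moment curve \cite{Ziegler}.

\begin{thm}\label{Thm:Eight}
For each $b\in[n]$, there are quadratic functions $p,c$, affine in $x$, which
satisfy (R.1) and (R.2) with $m=8\lceil n/b\rceil$ and $N=O(n4^b)$. In
particular, $m=8$ is possible for every $n$.
\end{thm}

\begin{proof}
It suffices to treat one block $x\in\RR^b_+$. Assign distinct integers $a_S$ to
the sets $S\subseteq[b]$, and put
$v_S:=(a_S,a_S^2,a_S^3,a_S^4,|S|)\in\RR^5$. Let $P_0$ be the convex hull of all
$v_S$, and let $P_i=\{y\mid A_iy\le r_i\}$ be the convex hull of those with
$i\in S$. By the upper bound theorem \cite{Ziegler}, each of these polytopes is
described by $O(4^b)$ inequalities. For $S,T\subseteq[b]$, there is an affine
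function $\ell_{ST}$ with $\ell_{ST}(v_U)=(a_U-a_S)^2(a_U-a_T)^2$ for all $U$.
We use the variables $(y,z)\in\RR^5\times\RR^3$, the objective $p=y_5$, and the
constraints
\begin{align}
   &y\in P_0,\quad z=(y_2-y_1^2,\ y_3-y_1y_2,\ y_4-y_2^2),\quad
      z_1z_3\le z_2^2,\label{Eq:C1}\\
   &z_1\le\ell_{ST}(y)\qquad(S\ne T,\ |S|=|T|),\label{Eq:C2}\\
   &x_i\,(A_iy-r_i)\le0\qquad(i\in[b]).\label{Eq:C3}
\end{align}

Write $y\in P_0$ as the expectation of $v_U$ for a random set $U$. Then $z$
lists the entries of the covariance matrix of $(a_U,a_U^2)$. The last condition
in \eqref{Eq:C1} says that this matrix is singular, which holds exactly if $U$
takes at most two values. If these are $S$ and $T$, possibly equal, then
$\ell_{ST}(y)=0$. Hence every representation of $y$ uses only $S$ and $T$, and
$y_1$ determines the weights. The distribution of $U$ is therefore unique.

If $U$ takes the two values $S\ne T$, then $\ell_{ST}(y)=0<z_1$. If $U$ avoids
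one of them, say $T$, then $\ell_{ST}(y)\ge\mathbb{E}(a_U-a_S)^2\ge z_1$. Thus
\eqref{Eq:C2} excludes precisely two distinct values of equal cardinality. By
uniqueness, \eqref{Eq:C3} says that all values of $U$ contain the support $J$ of
$x$.

Consequently, the feasible $y$ are the points $v_S$ with $S\supseteq J$,
together with the segments $[v_S,v_T]$ with $S,T\supseteq J$ and $|S|\ne|T|$. At
an inner point of a segment, $y_5$ decreases towards one of the ends. At $v_S$
with $S\ne J$, it decreases along $[v_S,v_J]$. The only local minimum is
therefore $(v_J,0)$. It is global, has value $|J|$, and depends only on $J$.
\end{proof}

\section{Reformulations Affine in the Original Variables}\label{Sec:Affine}

The reformulations in \cite{KW} and in Theorem~\ref{Thm:Eight} are both affine
in $x$. In this class, (R.3) raises the number of variables from at most eight
to exactly $n$. No bound on the degree in $y$ is needed.

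\begin{thm}\label{Thm:Affine}
Let $p,c$ be continuously differentiable, semialgebraic, and affine in $x$ for
each fixed $y$. If (R.1)--(R.3) hold, then $m\ge n$.
\end{thm}

\begin{proof}
(a) Let $Y:=y(\RR^n_{++})$ and $r:=\dim Y$. Outside a subset of smaller
dimension, $Y$ is locally an $r$-dimensional $C^1$ manifold. The semialgebraic
map $y(\cdot)$ is $C^1$ on a dense open set, whose image is dense in $Y$ and so
has dimension $r$. By Sard's theorem, $y'$ has rank $r$ on a nonempty open set,
whose image again has dimension $r$. Hence there is $\hat x>0$ such that $Y$ is
an $r$-manifold near $\hat y:=y(\hat x)$ and $y(\cdot)$ is a submersion into it
near $\hat x$. Let $T$ be the tangent space of $Y$ at $\hat y$. By (R.1),
\[
   M:=\{x>0\mid y(x)=\hat y\}=\{x>0\mid c(x,\hat y)\le0,\ p(x,\hat y)\le n\}.
\]
This set is convex, and near $\hat x$ it is a manifold of dimension $n-r$. Its
affine hull is therefore $H=\hat x+\ker y'(\hat x)$, and $\hat x$ is a relative
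interior point of $M$.\medskip

\noindent
(b) We claim that $M=H\cap\RR^n_{++}$. Let $x'\in H\cap\RR^n_{++}$, and let $D$
be a small closed ball around $0$ in $(\ker y'(\hat x))^\perp$. Since
$M\subseteq H$, the maps
\[
   v\mapsto y\big((1-s)\hat x+sx'+v\big),\qquad s\in[0,1],
\]
form a homotopy of maps $(D,\partial D)\to(Y,Y\setminus\{\hat y\})$. For $s=0$,
we have a homeomorphism onto a neighborhood of $\hat y$, which is nonzero on
$r$-th relative homology. So the map for $s=1$ attains the value $\hat y$. This
can happen only at $v=0$, hence $x'\in M$.\medskip

\noindent
(c) Let $\lambda\ge0$ be a multiplier of the inner problem at $(\hat x,\hat y)$,
and put $\mathcal{L}:=p+\lambda^Tc$. The affine function
$\lambda^Tc(\cdot,\hat y)$ is nonpositive on $M$ and zero at $\hat x$, so it
vanishes on $H$. Thus $\mathcal{L}(x,y(x))\le n$ for $x>0$, with equality on
$M$. For $x\in M$ near $\hat x$, it follows that
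\[
   \nabla_x\mathcal{L}(x,\hat y)+y'(x)^T\nabla_y\mathcal{L}(x,\hat y)=0.
\]
The first term does not depend on $x$, and the second one vanishes at $\hat x$.
So both terms vanish, which means $\nabla_y\mathcal{L}(x,\hat y)\in T^\perp$.
Being affine, $\nabla_y\mathcal{L}(\cdot,\hat y)$ maps all of $H$ into
$T^\perp$.\medskip

\noindent
(d) Suppose that $m<n$. Then $\dim T^\perp=m-r<\dim H$, so
$\nabla_y\mathcal{L}(\cdot,\hat y)$ vanishes on a line in $H$ through $\hat x$.
This line leaves $\RR^n_{++}$ at a point $\bar x$, which lies in the closure of
$M$ by (b). Hence $\hat y$ is a KKT point of the inner problem at $\bar x$, with
value $n>\norm{\bar x}_0$. This contradicts (R.3).
\end{proof}

For general polynomials, the fibers of $y(\cdot)$ may be curved, have kinks, and
stay away from the boundary of the orthant. We therefore need a different way of
reaching this boundary.

\section{Obstructed Faces}\label{Sec:Faces}

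In this section, $g_1,\dots,g_L$ are real polynomials of degree at most
$\gamma$ in $(x,z)\in\RR^n\times\RR^q$, and $\nu:=n+L$. Given a positive
parameter vector $\eps$ with $\nu$ components, over $\RR$ or over $\FF$, we put
\[
   x(u):=(\eps_1u_1^2,\dots,\eps_nu_n^2).
\]
For each $l\in[L]$, the threshold $s_l$ is a fixed one of the four expressions
$\pm\eps_{n+l}^{\pm1}$. For $R\subseteq[n]$ and $C\subseteq[L]$, define
\begin{align*}
   U_R&:=\{u\in[0,1]^n\mid u_i=1\ (i\notin R)\},\\
   Z(C,R)&:=\{(u,z)\mid u\in U_R,\ g_l(x(u),z)\ge s_l\ (l\in C)\},\\
   Z_0(C,R)&:=\{(u,z)\in Z(C,R)\mid u_i=0\text{ for some }i\}.
\end{align*}
Thus $U_R$ is the face of the unit cube on which only the components in $R$ may
move. We want to push $Z(C,R)$ into $Z_0(C,R)$, and the following definition
describes what can prevent this.

\begin{defn}
Let $B\subseteq[L]$ and $G(u,z,\lambda):=\sum_{l\in B}\lambda_lg_l(x(u),z)$.
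\begin{itemize}
\item[(a)] A triple $(u,z,\lambda)$ with $\lambda\ne0$ is \emph{$B$-critical} if
   $g_l(x(u),z)=s_l$ for all $l\in B$ and $\nabla_zG=0$. Its \emph{normal} is
   $\eta:=\nabla_uG$.
\item[(b)] A nonempty set $R$ is \emph{$B$-obstructed} if there are a
   $B$-critical triple with $u\in U_R$ and a number $\lambda_0\ge0$ such that
   $\eta_i\ge\lambda_0$ for all $i\in R$, with equality whenever $0<u_i<1$.
\end{itemize}
\end{defn}

\begin{lem}\label{Lem:Retract}
Let $\eps$ be real, $R\ne\emptyset$, and $Z(C,R)$ compact. If $R$ is not
$B$-obstructed for any $B\subseteq C$, then $Z_0(C,R)$ is a strong deformation
retract of $Z(C,R)$.
\end{lem}

\begin{proof}
We work in the variables $(u_R,z)$. At a given point of $Z(C,R)$, let
$B\subseteq C$ be the set of active inequalities. We seek a direction $V$ along
which all $g_l(x(u),z)$, $l\in B$, have positive derivative, and which satisfies
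\[
   \sum_{i\in R}V_i<0,\qquad V_i<0\quad(i\in R,\ u_i\in\{0,1\}).
\]
If there is none, Gordan's theorem gives nonnegative multipliers
$\lambda,\lambda_0,\beta$, not all zero, with $\nabla_zG=0$ and
$\eta_i=\lambda_0+\beta_i$ for $i\in R$, where $\beta_i=0$ if $0<u_i<1$. Here
$\lambda\ne0$, since otherwise all multipliers vanish. So $R$ would be
$B$-obstructed.

Hence $V$ exists, and the same $V$ works at all nearby points of $Z(C,R)$. A
partition of unity yields a smooth, compactly supported vector field with these
properties on $Z(C,R)$. Its trajectories can leave $Z(C,R)$ only through
$Z_0(C,R)$. They get there in bounded time because $\sum_{i\in R}u_i$ decreases
at a uniform rate. At that moment, some $u_i$ crosses zero transversally, so the
hitting time is continuous. The flow, stopped at this time, is the required
deformation.
\end{proof}

For $\eps=\he$, a normal is concentrated on the components where $u$ is
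infinitesimal.

\begin{lem}\label{Lem:Normal}
Let $\eps=\he$, and let $(u,z,\lambda)$ be a $B$-critical triple over $\FF$ with
finite $u$. Then $\eta\ne0$, and $u_i\eta_i/\norm{\eta}_\infty$ is infinitesimal
for all $i\in[n]$.
\end{lem}

\begin{proof}
Apply one of the derivations to the equations $g_l(x(u),z)=s_l$, multiply by
$\lambda_l$, and add. The terms containing derivatives of $z$ cancel since
$\nabla_zG=0$. For $\mathcal{D}_{n+l}$ with $l\in B$, and for $\mathcal{D}_i$
with $i\in[n]$, we obtain
\[
   \eta^T\mathcal{D}_{n+l}u=\pm\lambda_ls_l\qquad\text{and}\qquad
   \eta^T\mathcal{D}_iu+\tfrac12u_i\eta_i=0,
\]
respectively. The first identity and $\lambda\ne0$ give $\eta\ne0$. The second
one gives the remaining claim because $\mathcal{D}_iu$ is infinitesimal.
\end{proof}

We can now show that obstructed sets are rare. The proof counts components as in
\cite{BenOr}, after a random coloring as in \cite{AYZ}. The important point is
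that the bound does not depend on $n$.

\begin{prop}\label{Prop:Count}
For $\eps=\he$, each $B\subseteq[L]$ and each $j\ge1$, there are at most
$3^j(8\gamma)^{j+q+|B|+2}$ sets of cardinality $j$ which are $B$-obstructed.
\end{prop}

\begin{proof}
(a) Let $R$ be $B$-obstructed, and scale the multipliers so that
$\norm{\eta}_\infty=1$. If $|\eta_i|=1$, then $u_i$ is infinitesimal by
Lemma~\ref{Lem:Normal}. Moreover, $u_i\ne0$ because $\eta_i$ contains the factor
$u_i$. Thus $i\in R$ and $\lambda_0=\eta_i=1$. Using the lemma again, we find
that
\begin{equation}\label{Eq:Shape}
   \begin{aligned}
   &\eta_i=1\text{ and }u_i\text{ is infinitesimal}&&(i\in R),\\
   &u_i=1\text{ and }\eta_i\text{ is infinitesimal}&&(i\notin R).
   \end{aligned}
\end{equation}

\noindent
(b) Fix a partition $[n]=I_1\cup\dots\cup I_j$. For $t\in\FF^j$, define $u(t)$
by $u_i(t):=t_a-i$ for $i\in I_a$. Let $W(\eps)$ be the set of all
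$(t,z,\lambda)$ such that $(u(t),z,\lambda)$ is $B$-critical for the parameter
$\eps$ and
\begin{equation}\label{Eq:W}
   \norm{t}^2\le j(n+1)^2,\qquad
   \sum_{a=1}^j\Big(\sum_{i\in I_a}\eta_i-1\Big)^2\le\frac14 .
\end{equation}
The condition $\lambda\ne0$ is implied by \eqref{Eq:W}. With two slack
variables, $W(\eps)$ is thus the projection of a zero set of polynomials of
degree at most $4\gamma$ in $j+q+|B|+2$ variables. By Theorem~\ref{Thm:Milnor},
it has at most $(8\gamma)^{j+q+|B|+2}$ components.\medskip

\noindent
(c) We claim that, on $W(\he)$, each $t_a$ is infinitesimally close to an
integer. In each block, at most one $u_i(t)$ is infinitesimal. For all other
indices, $\eta_i/\norm{\eta}_\infty$ is infinitesimal by Lemma~\ref{Lem:Normal}.
In a block where $\norm{\eta}_\infty$ is attained, the sum of the $\eta_i$ is
therefore $\pm\norm{\eta}_\infty$ up to an infinitesimal relative error. By
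\eqref{Eq:W}, all block sums lie in $[1/2,3/2]$, so $\eta$ is finite. A block
without an infinitesimal $u_i(t)$ would then have an infinitesimal sum, which is
impossible. This proves the claim. In particular, the integer vector nearest to
$t$ is constant on each component of $W(\he)$.\medskip

\noindent
(d) Let $R=\{i_1,\dots,i_j\}$ with $i_a\in I_a$ be $B$-obstructed, and take a
triple satisfying \eqref{Eq:Shape}. Put $t_a:=i_a+u_{i_a}$ and $u':=u(t)$. Then
$u_i'=u_i$ for $i\in R$, and all other $u_i'$ are finite and not infinitesimal.
Define $\eps'_i:=\he_i/(u_i')^2$ for $i\in[n]\setminus R$, and $\eps'_i:=\he_i$
for the remaining indices. Then $\eps_i'(u_i')^2=\he_iu_i^2$ for all $i\in[n]$.
Hence $(u',z,\lambda)$ is $B$-critical for $\eps'$. Its normal has the entries
$1$ on $R$ and the infinitesimal entries $\eta_i/u_i'$ elsewhere. So $W(\eps')$
contains a point with $|t_a-i_a|<1/2$ for all $a$. By
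Lemma~\ref{Lem:Transfer}~(a), the same is true for $W(\he)$.\medskip

\noindent
(e) By (b)--(d), at most $(8\gamma)^{j+q+|B|+2}$ obstructed sets meet each block
exactly once. If the indices are assigned to the blocks independently and
uniformly, a given set of cardinality $j$ does so with probability
$j!/j^j\ge3^{-j}$. Taking expectations completes the proof.
\end{proof}

\section{A Continuous Choice of Faces}\label{Sec:Selection}

When the number of constraints is unrestricted, every set $R$ may be obstructed
by some of them. We therefore let $R$ vary with a parameter $\theta\in\RR^m$,
and avoid only those sets which matter at $\theta$. The proof of the next lemma
is modeled on potential-guided rounding in discrepancy theory, cf.\ \cite{LRR}.
The additional feature is the continuous dependence on $\theta$.

\begin{lem}\label{Lem:Select}
Let $Q\subseteq\RR^m$ be a compact cube, $0<\delta\le1/4$, and $k$ an integer
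with $(m+5)/\delta^2\le k<n$. Let $\mathcal{R}$ consist of all $R\subseteq[n]$
with $(1-\delta)k\le|R|\le(1+\delta)k$. Suppose that the continuous functions
$w_R\colon Q\to[0,\infty)$ satisfy
\begin{equation}\label{Eq:Weights}
   \sum_{R\in\mathcal{R}}w_R(\theta)<20^{-k}(n/k)^{(1-2\delta)k}
   \qquad(\theta\in Q).
\end{equation}
Then there is a polynomial map $t\colon Q\to\RR^n$ such that, for all
$\theta\in Q$, the set $R(\theta):=\{i\mid t_i(\theta)>1/2\}$ belongs to
$\mathcal{R}$ and satisfies $w_{R(\theta)}(\theta)<1$.
\end{lem}

\begin{proof}
After enlarging them slightly, we may assume that the $w_R$ are smooth and
positive. For $t\in(0,1)^n$ and $\alpha:=1-\delta$, put
\[
   \Phi(\theta,t):=\ln\sum_{R\in\mathcal{R}}w_R(\theta)\prod_{i\in R}t_i^\alpha,
   \qquad\varphi(t):=\sum_{i=1}^nt_i(1-t_i),\qquad\Psi:=\Phi+\varphi .
\]
All derivatives are taken with respect to $t$. We start from the constant map
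$t=(k/n)e$. It satisfies $e^Tt=k$, $\varphi\le k$ and, by \eqref{Eq:Weights} and
$(1-\delta)^2\ge1-2\delta$, also $\Psi<k-k\ln20$. The aim is to decrease
$\varphi$ while keeping $\Psi$ and $e^Tt$ under control.\medskip

\noindent
(a) Draw $R$ with probability proportional to its term in the definition of
$\Phi$, and let $\pi_i>0$ be the probability of $i\in R$. For $v=t\circ\xi$,
\begin{equation}\label{Eq:Hess}
   v^T\nabla^2\Phi\,v=\alpha^2\operatorname{Var}\Big(\sum_{i\in R}\xi_i\Big)
   -\alpha\sum_{i=1}^n\pi_i\xi_i^2 .
\end{equation}
The variance is a positive semidefinite form with diagonal entries at most
$\pi_i$. On a coordinate subspace of dimension $r$, its eigenvalues relative to
$\sum\pi_i\xi_i^2$ have sum at most $r$, so at most $\alpha r$ of them exceed
$1/\alpha$. Hence this coordinate subspace contains a subspace of dimension at
least $\delta r$ on which $\nabla^2\Phi$ is negative semidefinite.\medskip

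\noindent
(b) Fix a small step size $\tau>0$. Let
$S:=\operatorname{diag}(t_i^2(1-t_i)^2)$ and
\[
   A:=S\Big(\nabla^2\Psi+\tau^{-4}\big(\nabla\Psi\nabla\Psi^T
   +\nabla\varphi\nabla\varphi^T+ee^T\big)\Big)S .
\]
If $\varphi(t)\ge\delta k/4$, at least $\delta k-4$ indices satisfy
$t_i(1-t_i)\ge1/n$. Apply (a) to these indices, impose three linear equations to
remove the rank-one terms, and use $\nabla^2\varphi=-2I$. This shows that $A$
has at least $\delta(\delta k-4)-3\ge m+1$ eigenvalues which are at most
$-2n^{-4}$. Let $P$ be the projection of $-A-n^{-4}I$ onto the cone of positive
semidefinite matrices. Then $P$ has rank at least $m+1$, and
$\omega^TA\omega\le-n^{-4}$ for all unit vectors $\omega$ in its range.\medskip

\noindent
(c) We describe one step, given a Lipschitz map $t\colon Q\to(0,1)^n$. On the
compact set $Q':=\{\theta\mid\varphi(t(\theta))\ge\delta k/4\}$, the matrix
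$P(\theta)$ is Lipschitz. Locally, $m+1$ fixed rows of it are independent, so
the union of the kernels of $P(\theta)$, $\theta\in Q'$, is covered by countably
many Lipschitz images of subsets of $\RR^m\times\RR^{n-m-1}$. This is a null set
in $\RR^n$. Choose $\omega_0$ outside it, and put
$\omega(\theta):=P(\theta)\omega_0/\norm{P(\theta)\omega_0}$. Let
$\chi\colon\RR\to[0,1]$ be Lipschitz, equal to $0$ below $\delta k/4$ and to $1$
above $\delta k/3$. We replace $t$ on $Q'$ by
\[
   t^+:=t+\tau\,\chi(\varphi(t))\,S\omega ,
\]
and leave it unchanged elsewhere. The result is again a Lipschitz map from $Q$
to $(0,1)^n$.

In the following estimates, all constants depend on $n$ only. By
\eqref{Eq:Hess},
\[
   n^{-4}\le-\omega^TS\nabla^2\Psi S\omega=O(\omega^TS\omega)=O(\norm{S\omega}),
\]
so $\norm{S\omega}$ is bounded away from zero. Since $\omega^TA\omega<0$, the
three numbers $\nabla\Psi^TS\omega$, $\nabla\varphi^TS\omega$ and $e^TS\omega$
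are $O(\tau^2)$. Finally, $|t_i^+-t_i|\le\tau t_i$, so the third-order remainder
in the Taylor expansion of $\Phi$ is $O(\tau^3)$. Consequently, one step
increases each of $\Psi$, $\varphi$ and $|e^Tt-k|$ by at most $O(\tau^3)$.
Wherever $\varphi\ge\delta k/3$, it decreases $\varphi$ by at least a constant
multiple of $\tau^2$.\medskip

\noindent
(d) After $O(\tau^{-2})$ steps, we have $\varphi\le\delta k/3+O(\tau)$ on all of
$Q$, and the accumulated errors are $O(\tau)$. For small $\tau$, this gives
\[
   2\varphi+|e^Tt-k|<\delta k\qquad\text{and}\qquad\Phi<k+1-k\ln20
\]
on $Q$. Both inequalities persist for a close polynomial approximation of $t$.
Rounding $t$ to the indicator vector of $R=R(\theta)$ changes $e^Tt$ by at most
$2\varphi$, so $R\in\mathcal{R}$. Moreover,
$\ln w_R(\theta)\le\Phi+\frac54k\ln2<0$.
\end{proof}

\section{The General Lower Bound}\label{Sec:Main}

We now combine the two preceding sections. Note that $N$ does not occur in the
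following estimate.

\begin{thm}\label{Thm:Main}
Let $p,c_1,\dots,c_N$ be polynomials of degree at most $d\ge2$ which satisfy
(R.1)--(R.3), and put $\Delta:=16(d+1)$. Then
\[
   n<1600^2\,\Delta\,\big\lceil(m+5)\log_2^2\Delta\big\rceil .
\]
In particular, $m\ge\kappa\,n/(d\log_2^2d)$ with an absolute constant
$\kappa>0$.
\end{thm}

\begin{proof}
Since $\norm{\cdot}_0$ is discontinuous, we have $m\ge1$, so the second claim
follows from the first. Put $\delta:=1/\log_2\Delta\le1/4$ and
$k:=\lceil(m+5)/\delta^2\rceil$, and suppose that $n\ge1600^2\Delta k$. With
$c_0:=p-n$, condition (R.1) gives
\begin{equation}\label{Eq:Unique}
   \max_{0\le j\le N}c_j(x,y)\le0\iff y=y(x)\qquad\text{for all }x>0 .
\end{equation}

\noindent
(a) \emph{The KKT residual.} Let $L:=N+3$, $\nu:=n+L$ and
$\hat x:=(\he_1,\dots,\he_n)$. By (R.3), Carath\'eodory's theorem and transfer
to $\FF_n$, the point $y^*:=y(\hat x)$ has a KKT multiplier supported on a set
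$J\subseteq[N]$ of at most $m$ active constraints. For $z=(y,\mu)$ with
$\mu=(\mu_j)_{j\in J}$, define the real polynomial
\[
   h(x,z):=\Big\Vert\nabla_yp+\sum_{j\in J}\mu_j^2\nabla_yc_j\Big\Vert^2
   +c_0^2+\sum_{j\in J}c_j^2 .
\]
Then $h(\hat x,y^*,\mu^*)=0$ for some $\mu^*$ over $\FF_n$. We apply
Section~\ref{Sec:Faces}, with $q\le2m$ and $\gamma=2d+2$, to
\begin{gather*}
   g_1:=-\norm{z}^2,\quad s_1:=-1/\eps_{n+1},\qquad
   g_2:=-h,\quad s_2:=-\eps_{n+2},\\
   g_l:=c_{l-3},\quad s_l:=\eps_{n+l}\qquad(3\le l\le L).
\end{gather*}

\noindent
(b) \emph{Choice of the parameters.} For $\eps=\he$, the following statements
hold.
\begin{itemize}
\item[(i)] If $x\in[0,1]^n$ has a zero component, $g_1(x,z)\ge s_1$ and
   $g_2(x,z)\ge s_2$, then $c_j(x,y)>0$ for some $j\in[N]$.
\item[(ii)] There are $\mu^*$ and a cube $Q$ of positive radius centered at
   $y(x(e))$ with the following properties. For all $\theta\in Q$, the point
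   $(x(e),\theta,\mu^*)$ satisfies $g_1\ge s_1$ and $g_2\ge s_2$. For
   $\theta\in\partial Q$, it also satisfies $g_l>s_l$ for some $l\ge3$.
\item[(iii)] For $|B|\le m+3$ and $j\in[n]$, at most $3^j\Delta^{j+3m+5}$ sets
   of cardinality $j$ are $B$-obstructed.
\end{itemize}
For (i), consider over $\FF_{n+1}$ the closed and bounded set of all $(x,z)$
with $x\in[0,1]^n$, $\min_ix_i=0$, $g_1\ge s_1$ and $c(x,y)\le0$. A zero of $h$
in this set would give a KKT point of \eqref{Px} with value $n>\norm{x}_0$,
contrary to (R.3). So $h$ is bounded below there by a positive element of
$\FF_{n+1}$, which exceeds $\he_{n+2}$. This bound transfers to $\FF$.

For (ii), the first two inequalities are strict at $\theta=y^*$. They therefore
hold on a cube with positive radius in $\FF_{n+2}$. By \eqref{Eq:Unique}, the
minimum of $\max_jc_j(\hat x,\cdot)$ on its boundary is a positive element of
$\FF_{n+2}$, and so exceeds all $s_l$ with $l\ge3$. Statement (iii) is
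Proposition~\ref{Prop:Count}.

These are first-order properties of $\eps$. By Lemma~\ref{Lem:Transfer}~(b),
they hold simultaneously for some real $\eps\in(0,1)^\nu$. We fix this $\eps$,
together with $Q$ and $\mu^*$, and work over $\RR$ from now on.\medskip

\noindent
(c) \emph{Assigning constraints and faces to the points of $Q$.} Take a fine
linear triangulation of $Q$, with barycentric coordinates $b_v$. By (ii), we may
assign to each vertex $v\in\partial Q$ an index $l(v)\ge3$ such that
$g_{l(v)}(x(e),\cdot,\mu^*)>s_{l(v)}$ on the closed star of $v$. For the vertex
set $K$ of a simplex, put
\[
   C(K):=\{1,2\}\cup\{l(v)\mid v\in K\cap\partial Q\},
\]
so that $|C(K)|\le m+3$. With $\mathcal{R}$ as in Lemma~\ref{Lem:Select}, let
$\mathcal{B}(K)$ consist of those $R\in\mathcal{R}$ which are $B$-obstructed for
some $B\subseteq C(K)$. Define
\[
   w_R(\theta):=\sum_{K:\,R\in\mathcal{B}(K)}\ \prod_{v\in K}
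   \min\{1,(m+1)b_v(\theta)\}.
\]
At each $\theta$, the product is nonzero for at most $2^{m+1}$ sets $K$. From
(iii), $3m+5\le\delta k$, $2m+5\le k/8$ and $\Delta^\delta=2$, we obtain
\[
   \sum_{R\in\mathcal{R}}w_R(\theta)
   \le2^{m+1}\,2^{m+3}\cdot2\,(3\Delta)^{(1+\delta)k}\Delta^{3m+5}
   <5^k\Delta^{(1+2\delta)k}=(20\Delta)^k .
\]
On the other hand, $(n/k)^{1-2\delta}\ge1600\,\Delta^{1-2\delta}=400\Delta$.
Hence \eqref{Eq:Weights} holds, and Lemma~\ref{Lem:Select} provides a polynomial
map $t$ and sets $R(\theta)$.

The set $K(\theta):=\{v\mid b_v(\theta)\ge1/(m+1)\}$ is nonempty and spans a
simplex. Its product in the definition of the weights equals $1$. Since
$w_{R(\theta)}(\theta)<1$, it follows that
\begin{equation}\label{Eq:Good}
   R(\theta)\notin\mathcal{B}(K(\theta))\qquad(\theta\in Q).
\end{equation}

\noindent
(d) \emph{Moving the cube.} Choose a second, semialgebraic triangulation of $Q$
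such that $K(\theta)$ and $R(\theta)$ have constant values $K_\sigma$ and
$R_\sigma$ on each open simplex $\sigma$. Write
\[
   Z^\sigma:=Z(C(K_\sigma),R_\sigma),\qquad
   Z_0^\sigma:=Z_0(C(K_\sigma),R_\sigma).
\]
These sets are compact because $1\in C(K_\sigma)$. By \eqref{Eq:Good} and
Lemma~\ref{Lem:Retract}, $Z_0^\sigma$ is a strong deformation retract of
$Z^\sigma$. Now $K(\theta)$ is defined by weak inequalities, and $R(\theta)$ by
strict ones. For a face $\sigma'$ of $\sigma$, we therefore have
$K_{\sigma'}\supseteq K_\sigma$ and $R_{\sigma'}\subseteq R_\sigma$. This gives
$Z^{\sigma'}\subseteq Z^\sigma$ and $Z_0^{\sigma'}\subseteq Z_0^\sigma$.

The map $H(\theta,0):=(e,(\theta,\mu^*))$ sends each closed simplex $\bar\sigma$
into $Z^\sigma$. We extend it to a continuous map on $Q\times[0,1]$ with
\[
   H(\bar\sigma\times[0,1])\subseteq Z^\sigma,\qquad
   H(\bar\sigma\times\{1\})\subseteq Z_0^\sigma ,
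\]
by induction on the dimension of $\sigma$. Indeed, $H$ is already given on the
disc $(\bar\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$. It maps this disc
into $Z^\sigma$ and its boundary into $Z_0^\sigma$. The deformation retraction
moves the image into $Z_0^\sigma$ while fixing the boundary, and this fills in
$\bar\sigma\times[0,1]$ as required.\medskip

\noindent
(e) \emph{The contradiction.} Write $H=(\tilde u,(\tilde y,\tilde\mu))$ and
$\tilde x:=x(\tilde u)$. We claim that $\max_{0\le j\le N}c_j(\tilde x,\tilde y)>0$
on
\[
   E:=(\partial Q\times[0,1])\cup(Q\times\{1\}).
\]
On $Q\times\{1\}$, this is (i). For $\theta\in\partial Q$, the set $K(\theta)$
consists of boundary vertices, so some inequality $g_l\ge s_l>0$ with $l\ge3$
holds during the whole motion.

By compactness, the claim remains true with $\tilde x+\zeta e>0$ in place of
$\tilde x$, for small $\zeta>0$. In view of \eqref{Eq:Unique} and (R.2), the map
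$\tilde y-y(\tilde x+\zeta e)$ is then continuous and has no zero on the
$m$-dimensional disc $E$. On the boundary $\partial Q\times\{0\}$ of this disc,
it equals $\theta-y(x(e)+\zeta e)$. For small $\zeta$, the point
$y(x(e)+\zeta e)$ lies in the interior of $Q$. The boundary map thus has degree
one and admits no zero-free extension. This contradiction proves the theorem.
\end{proof}

\section{Final Remarks}\label{Sec:Final}

For each fixed degree $d\ge2$, the least number of auxiliary variables in a
polynomial reformulation with properties (R.1)--(R.3) is of order $n$. Hence the
dimension of the reformulation in \cite{KW} can be lowered by at most a constant
factor within bounded degree, and not at all by semialgebraic functions which
are affine in $x$. Both lower bounds apply also to reformulations for free
variables, by restriction to $\RR^n_+$. Theorem~\ref{Thm:Eight} shows that
neither bound survives if only global and local minima are to be preserved.

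The constant in Theorem~\ref{Thm:Main} is large, so this result is of an
asymptotic nature. We do not know whether the factor $\log^2d$ can be removed,
or whether $\lceil n/(d-1)\rceil$ is the exact minimum. The latter question is
open already for $d=2$ when quadratic terms in $x$ are allowed.

\begin{thebibliography}{99}
\bibitem{Alling} N.~L. Alling. \emph{Foundations of Analysis over Surreal Number
   Fields}. North-Holland, 1987.
\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42,
   1995.
\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real
   Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem{BenOr} M.~Ben-Or. Lower bounds for algebraic computation trees. In
   \emph{Proc. 15th ACM STOC}, 1983.
\bibitem{BM} M.~Benko and P.~Mehlitz. On implicit variables in optimization
   theory. arXiv:2008.08677.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic
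   Geometry}. Springer, 1998.
\bibitem{BKS} O.~P. Burdakov, C.~Kanzow, and A.~Schwartz. Mathematical programs
   with cardinality constraints: reformulation by complementarity-type
   conditions and a regularization method. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{CWZ} A.~Cevallos, S.~Weltge, and R.~Zenklusen. Lifting linear extension
   complexity bounds to the mixed-integer setting. arXiv:1712.02176.
\bibitem{FGPST} H.~Fawzi, J.~Gouveia, P.~A. Parrilo, J.~Saunderson, and R.~R.
   Thomas. Lifting for simplicity: concise descriptions of convex sets.
   arXiv:2002.09788.
\bibitem{Feng} M.~Feng, J.~E. Mitchell, J.-S. Pang, X.~Shen, and A.~W\"achter.
   Complementarity formulations of $\ell_0$-norm optimization problems.
   \emph{Pac. J. Optim.}, 14, 2018.
\bibitem{KSW} C.~Kanzow, A.~Schwartz, and F.~Wei{\ss}. The sparse(st)
   optimization problem: reformulations, optimality, stationarity, and numerical
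   results. arXiv:2210.09589.
\bibitem{KW} C.~Kanzow and F.~Wei{\ss}. An exact penalty approach for general
   $\ell_0$-sparse optimization problems. arXiv:2312.15706.
\bibitem{KW2} C.~Kanzow and F.~Wei{\ss}. A modified exact penalty approach for
   general constrained $\ell_0$-sparse optimization problems. arXiv:2509.03203.
\bibitem{Karasev} R.~N. Karasev. A topological central point theorem.
   \emph{Topology Appl.}, 159, 2012.
\bibitem{LS} S.~L\"ammel and V.~Shikhman. Global aspects of the continuous
   reformulation for cardinality-constrained optimization problems.
   arXiv:2212.13422.
\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal. The effect of smooth
   parametrizations on nonconvex optimization landscapes. \emph{Math. Program.},
   209, 2025.
\bibitem{LRR} A.~Levy, H.~Ramadas, and T.~Rothvoss. Deterministic discrepancy
   minimization via the multiplicative weight update method. In
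   \emph{Proc. IPCO}, 2017.
\bibitem{LVZ} M.~Lubin, I.~Zadik, and J.~P. Vielma. Regularity in mixed-integer
   convex representability. arXiv:1706.05135.
\bibitem{Ziegler} G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}

\end{document}
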